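# Efficient Shared Component Analysis Needs Almost as Many Pairs as CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

When two modalities are linear mixtures of $d_{\rm C}$ shared components and $n$ private components in total, *canonical correlation analysis* (CCA) recovers the shared ones from $d_{\rm C}+n$ paired samples. Timilsina, Shrestha and Fu showed that matching the distributions of unpaired data cuts this to $d_{\rm C}$ pairs, and sometimes to none. We show that, under the *learning with errors* (LWE) assumption, polynomial-time algorithms lose almost all of this saving of $n$ pairs. We construct models that meet their conditions for identifiability without pairs, and in which polynomially many unpaired samples suffice statistically. Every efficient learner still needs $(1-o(1))n$ pairs. For one shared component and under subexponential LWE, $n+1$ pairs give exact recovery, while $n-\mathrm{polylog}(n)$ pairs give vanishing correlation with the truth. We also locate the threshold for identical mixing systems. For conditionally independent private components, we show that the best efficient squared error on our family with $n-k$ pairs has order $k/n$.

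## 1 Introduction

*Shared component analysis* (SCA) extracts the latent variables common to two modalities and discards those specific to either one. Its scarce resource is paired data, since samples of each modality alone are usually plentiful.

For linear mixtures, CCA succeeds with $d_{\rm C}+d_{\rm P}^{(1)}+d_{\rm P}^{(2)}$ pairs, where $d_{\rm P}^{(q)}$ is the private dimension of modality $q$ [2]. The work [1] removed the private dimensions from this count. Under a modality variability condition, distribution matching and $d_{\rm C}$ pairs identify the shared components. Further conditions on their law make pairs unnecessary. These guarantees concern global solutions of a nonconvex problem, which leaves a question: *How many pairs are needed when the learner must run in polynomial time?*

**Existing Studies.** When all latent components are independent, independent component analysis handles unpaired data [3], but [1] was designed to avoid that assumption. Known lower bounds on the number of pairs are statistical, and concern settings where unpaired data are absent [4] or uninformative [5]. Computational separations between unimodal and multimodal prediction [6, 7] use other models and do not locate a pair threshold. We know of no earlier computational lower bound on the number of pairs in SCA.

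**Contributions.** Write $n=d_{\rm P}^{(1)}+d_{\rm P}^{(2)}$.

*(i) A Sharp Threshold for Efficient SCA.* We build a model in which the distribution matching loss has an inverse-polynomial margin, so that its empirical minimizer succeeds with no pairs. Under LWE, an efficient learner with $n-o(n)$ pairs cannot even correlate with the shared component. The lower bound extends to every polynomially bounded $d_{\rm C}$. The CCA count is therefore asymptotically optimal whenever $d_{\rm C}=o(n)$.

*(ii) Hardness under Structural Constraints.* With identical mixing systems and private dimension $d_{\rm P}$, the threshold is $(1-o(1))d_{\rm P}$. With conditionally independent private components, an efficient learner does no better than if the data were Gaussian, and we determine its optimal error up to a constant.

**Notation.** Conventions are collected in Appendix A.

## 2 Background

**Generative Model of Interest.** As in [1], let

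$$x^{(q)}=A^{(q)}z^{(q)},\qquad z^{(q)}=(c,p^{(q)})\in\mathbb R^{d_{\rm C}}\times\mathbb R^{n_q},\qquad q=1,2,$$

where $n_q=d_{\rm P}^{(q)}$, the data are centered, and $A^{(q)}$ has full column rank. A *pair* is a draw of $(x^{(1)},x^{(2)})$ with a common $c$. No independence among $c,p^{(1)},p^{(2)}$ is assumed. The goal is to find $Q^{(q)}$ with $Q^{(q)}x^{(q)}=\Theta c$ for one invertible $\Theta$.

**Aligned SCA.** If $(c,p^{(1)},p^{(2)})$ has a density, then $d_{\rm C}+n$ latent samples are almost surely linearly independent. CCA on the corresponding pairs then attains the goal; see [2] and [1, Appendix E].

**Unaligned SCA: Existing Result and Theoretical Gap.** The criterion of [1] asks for

$$Q^{(1)}x^{(1)}\overset{\rm d}{=}Q^{(2)}x^{(2)},\qquad \mathrm{Cov}(Q^{(q)}x^{(q)})=I. \tag{1}$$

A *stripe* in modality $q$ is a set $\mathcal A^{(q)}=\mathrm{conv}\{0,y_1,\dots,y_{d_{\rm C}}\}+\mathcal P^{(q)}$, with linearly independent $y_i$ and an $n_q$-dimensional subspace $\mathcal P^{(q)}$.

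**Assumption 1 (Modality Variability [1]).** Take any two stripes, not both of probability zero, with $\mathcal P^{(q)}\ne 0\times\mathbb R^{n_q}$ for at least one $q$. Then $\Pr(z^{(1)}\in s\mathcal A^{(1)})\ne\Pr(z^{(2)}\in s\mathcal A^{(2)})$ for some $s\in\mathbb R$.

The words "at least one" give the more demanding reading of the condition in [1], which strengthens our lower bounds. Suppose that Assumption 1 holds and $\mathrm{Cov}(c)$ is nonsingular. By [1, Theorems 1 and 3], every solution of (1) attains the goal in either of two cases:

- **(I)** The entries of $c$ are independent, non-Gaussian and asymmetric, and no two agree in law after scaling.
- **(II)** The vector $c$ has a density, and $Q^{(1)}x^{(1)}=Q^{(2)}x^{(2)}$ is also imposed on $d_{\rm C}$ pairs.

Neither result bounds the cost of solving (1). We study that cost under the following assumption.

**Assumption 2 (LWE at Level $k$).** Let $k=k(n)\to\infty$ and $\lambda=\lceil\sqrt k\rceil$. For all primes $n\le M\le n^{O(1)}$ and all $N\le n^{O(1)}$, circuits of size $n^{O(1)}$ distinguish $(B,Bs+e \bmod M)$ from uniform with advantage at most $n^{-\omega(1)}$. Here $B\in\mathbb Z_M^{N\times\lambda}$ and $s\in\mathbb Z_M^\lambda$ are uniform, and $e$ has independent rounded $\mathcal N(0,\lambda)$ entries.

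For $k\ge n^\epsilon$ with any fixed $\epsilon>0$, this is standard LWE with polynomial modulus, whose hardness rests on worst-case lattice problems [8]. If LWE remains hard for sizes, moduli and inverse advantages up to $2^{\lambda^{\Omega(1)}}$, one can take $k=\mathrm{polylog}(n)$.

## 3 Proposed Construction

**Efficient SCA: Problem Formulation.** We first take $d_{\rm C}=1$ and orthogonal $A^{(q)}$, with first columns $u_q$. Thus $c=u_q^\top x^{(q)}$, and the target is $w=(u_1,u_2)$.

An *efficient learner* is a randomized circuit of size $n^{O(1)}$. It knows the latent law, receives $m$ independent pairs, and may draw further samples from each modality. It reads polynomially many bits of each number. Its output is a pair of unit vectors $\hat w=(\hat u_1,\hat u_2)$, with error

$$\mathrm{err}(\hat w,w)=\min_\pm\|\hat w\pm w\|^2 .$$

We measure the violation of (1) by

$$D(\hat w)=\sup_{|t|\le n^{19}}\left|\mathbb E e^{it\hat u_1^\top x^{(1)}}-\mathbb E e^{it\hat u_2^\top x^{(2)}}\right| .$$

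This is at most twice the total variation distance, and at most $n^{19}$ times the 1-Wasserstein distance. A margin for $D$ therefore gives a margin for both.

**A Well-Posed Family.** Hiding a non-Gaussian direction in Gaussian noise is not enough, because the private components of the two modalities would match each other. We add narrow spherical Gaussians that make all projections disagree, but only at high frequencies. We then cancel the disagreement along $c$.

Let $\phi_v$ be the density of $\mathcal N(0,vI)$ in the dimension of its argument. Set

$$\Gamma=n^{17},\qquad \sigma=n^{-18},\qquad \eta=n^{-21},\qquad K=\lceil\log_2n\rceil .$$

For $0\le j\le K$, let $v_j=(j+1)\sigma^2$ and $\mu_j=2^{1-K}\binom Kj$. Put $\bar v=(K/2+1)\sigma^2$ and

$$g_0(c)=\sum_j(-1)^j\mu_j\frac{\phi_{v_j}(c)}{\phi_1(c)},\qquad g_1(c)=\sin(\Gamma c)-\Gamma e^{(1-\Gamma^2)/2}\sin c .$$

The density of $z^{(q)}$ at $z=(c,p)$ is

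$$f_q(z)=\phi_1(z)\big[1-2\eta+\eta g_1(c)+\eta\mathbf 1_{q=2}\,g_0(c)\big]+\eta\phi_{2-\bar v}(z)+\eta\!\!\sum_{j\equiv q-1\ (\mathrm{mod}\ 2)}\!\!\mu_j\phi_{v_j}(z). \tag{2}$$

The last sum creates the disagreement, and $g_0$ cancels it along $c$. The term $g_1$ marks $c$ in both modalities and fixes its sign.

**Theorem 1.** *The functions $f_1,f_2$ are probability densities with the same $c$-marginal, zero mean and identity covariance, and $f_q\ge(1-n^{-2})\phi_1$. Moreover:*

*(a) $D(\hat w)\ge n^{-24}\,\mathrm{err}(\hat w,w)$ for every $\hat w$.*

*(b) Assumption 1 and condition (I) hold.*

*(c) With $N$ unpaired samples per modality and no pairs, a minimizer of the empirical version of $D$ has expected error at most $n^{44}/\sqrt N$.*

The proof is in Appendix B. The exponents are not optimized.

**Hardness of Unaligned SCA.** It remains to couple the modalities. Let $c$, $y,e\in\mathbb R^k$ and $\xi_q\in\mathbb R^{n_q-k}$ be independent standard Gaussians, and set

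$$p^{(1)}=(y\cos\theta+e\sin\theta,\ \xi_1),\qquad p^{(2)}=(y\cos\theta-e\sin\theta,\ \xi_2). \tag{3}$$

Here $\theta=n^{-C_0}$ for a sufficiently large absolute constant $C_0$.

Write $f_q=(1-n^{-2})\phi_1+n^{-2}r_q$. With probability $1-n^{-2}$, draw a latent pair from (3). Otherwise, draw $c$ from the common marginal of $r_1,r_2$, and draw the $p^{(q)}$ independently from $r_q(\cdot\mid c)$. This joint law has marginals (2) and has a density, so CCA succeeds with $n+1$ pairs.

**Theorem 2.** *Suppose Assumption 2 holds with $k\le\min(n_1,n_2)$. In the model above, let $A^{(1)},A^{(2)}$ be independent Haar orthogonal matrices. Every efficient learner with $m\le n-3k$ pairs satisfies*

$$\mathbb E\langle\hat u_q,u_q\rangle^2\le C/k,\qquad q=1,2 .$$

The inner product is the correlation between the learned feature and $c$. For $k$ proportional to $n$, the bound has the order attained by a random guess.

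The main difficulty is that each pair reveals an exact linear equation in $w$. The pairs confine $w$ to a small subspace, and within it to a curved set. Appendix C shows that unpaired data remain computationally useless as long as the remaining uncertainty is $k$-dimensional at all small scales. Appendix D applies this to prove Theorem 2.

The restriction to one shared component can be removed (see Appendix E).

**Corollary 1.** *Take $k,m$ as in Theorem 2 and any $d_{\rm C}\le n^{O(1)}$. There is a latent law with a density, satisfying Assumption 1 and (I), and a distribution of orthogonal mixing matrices with the following properties.*

*(a) Polynomially many unpaired samples suffice statistically for recovery to any inverse-polynomial accuracy.*

*(b) For every efficient learner with $m$ pairs and rank-$d_{\rm C}$ outputs $\hat Q^{(q)}$, the smallest squared canonical correlation between $\hat Q^{(q)}x^{(q)}$ and $c$ has expectation at most $C/k$.*

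Identification requires this correlation to be one. Among latent laws with a density that meet the conditions of [1], the worst-case number of pairs needed for efficient recovery thus lies between $n-3k$ and $n+d_{\rm C}$.

## 4 Hardness under Structural Constraints

We now ask whether extra structure removes the obstruction. We keep $d_{\rm C}=1$ and the marginals (2), so Theorem 1 continues to apply.

**Homogeneous Domains.** The work [1] also considered $A^{(1)}=A^{(2)}$ with $n_1=n_2=d_{\rm P}$. In our model, the differences $x^{(1)}-x^{(2)}$ from $d_{\rm P}$ pairs then almost surely span $u_1^\perp$. Linear algebra recovers $c$, and this is nearly optimal.

**Theorem 3.** *Under Assumption 2, the conclusion of Theorem 2 holds for a common Haar matrix $A^{(1)}=A^{(2)}$ whenever $m\le d_{\rm P}-2k$.*

**The Conditionally Independent Case.** The coupling (3) makes some private coordinates strongly correlated. Suppose instead that $p^{(1)}$ and $p^{(2)}$ are independent given $c$. Partial recovery can then begin earlier. For Gaussian data in proportional dimensions, it begins at about $\sqrt{n_1n_2}$ pairs [5]. Accurate recovery still needs almost all the pairs.

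**Theorem 4.** *Suppose Assumption 2 holds with $k<\min(n_1,n_2)$. Couple the densities (2) so that $p^{(1)},p^{(2)}$ are independent given $c$, and take independent Haar mixing matrices. With $m=n-k$ pairs:*

*(a) Every efficient learner has expected error at least $R^\star-C/n$, where $R^\star$ is the Bayes risk from $m$ pairs when $(c,p^{(1)},p^{(2)})$ is standard Gaussian.*

*(b) Every efficient learner has expected error at least $k/(Cn)$.*

*(c) A spectral method that ignores the unpaired data has expected error at most $Ck/n$.*

The proofs of Theorems 3 and 4 are in Appendices D and F.

## 5 Related Works

*Identifiability from Few or No Pairs.* Beyond [1, 3], the work [9] identifies nonlinear domain transfer from one pair under a sparsity condition. The work [10] approaches unpaired CCA through approximate solvers for quadratic assignment. Our results show that identifiability, even with a polynomial margin, need not give an efficient method with few pairs.

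*Statistical Limits with Pairs.* The work [4] found the exact number of pairs needed to match affine models from pairs alone. The work [5] found the weak recovery threshold for Gaussian CCA with known marginals and attained it spectrally. In our models the statistical requirement is zero pairs, so the threshold is entirely computational.

*Computational Benefits of Supervision.* Worst-case and average-case advantages of a second modality were shown in [6] and [7]. Computational lower bounds for semi-supervised sparse classification appear in [11].

*Hidden Directions and Lattices.* Our proof uses several existing ideas. Hard hidden-direction distributions go back to [12], and their generation by rejection sampling from continuous LWE to [13]. Lifting LWE samples to Gaussian vectors follows [14]. Lemma 2 is the weak-secret argument of [15]; see also [16]. The new steps are the family (2), the extraction of a weak secret from a continuous posterior, and the analysis of what the pairs reveal.

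## 6 Conclusion

Distribution matching removes the private dimensions from the number of pairs needed for identifiability. Under LWE, efficient learners need them back, with the same leading constant as CCA. An efficient version of the guarantees in [1] therefore requires additional assumptions.

**Limitations.** First, the results are conditional on LWE and concern constructed distributions with large polynomial parameters. They do not predict performance on typical data. Second, our private components depend weakly on $c$, as [1] permits. Full block independence is not covered. Third, the margin for the unrestricted matching loss is proved only for $d_{\rm C}=1$. Finally, the upper and lower pair counts differ by $d_{\rm C}+3k$, which matters when $d_{\rm C}$ is comparable to $n$.

## References

[1] S. Timilsina, S. Shrestha, X. Fu. Identifiable shared component analysis of unpaired multimodal mixtures. NeurIPS, 2024. arXiv:2409.19422.

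[2] M. S. Ibrahim, A. S. Zamzam, A. Konar, N. D. Sidiropoulos. Cell-edge detection via selective cooperation and generalized canonical correlation. IEEE Trans. Wireless Commun., 2021.

[3] N. Sturma, C. Squires, M. Drton, C. Uhler. Unpaired multi-domain causal representation learning. arXiv:2302.00993.

[4] C. Clum, D. G. Mixon, T. Scarnati. Matching component analysis for transfer learning. arXiv:1909.01797.

[5] H. Du, H. Hu, S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

[6] Z. Lu. On the computational benefit of multimodal learning. ALT, 2024.

[7] A. Karchmer. On stronger computational separations between multimodal and unimodal machine learning. ICML, 2024.

[8] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[9] S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.

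[10] N. Ben-Ari, R. Talmon, U. Shaham. Unpaired canonical correlation analysis. arXiv:2610.09530.

[11] E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335.

[12] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[13] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.

[14] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.

[15] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

[16] Z. Brakerski, N. Döttling. Hardness of LWE on general entropic distributions. EUROCRYPT, 2020.

[17] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. SIAM J. Comput., 2008.

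# Supplementary Material

## A Notation

All statements are for sufficiently large $n$, with a cutoff that may depend on the learner. The letter $C$ denotes absolute constants, *negligible* means $n^{-\omega(1)}$, and TV is total variation distance. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $G^+$ is the pseudoinverse.

The paired samples form the rows of $X_q=[\mathbf c,P_q](A^{(q)})^\top$, where $\mathbf c\in\mathbb R^m$. A subscript $q$ on a stacked vector denotes its block in modality $q$.

We use two standard facts about a standard Gaussian $G\in\mathbb R^{a\times b}$ with $a\le b$:

- $\|G^+\|_F^2$ is a sum of $a$ variables, each distributed as $1/\chi^2_{b-a+1}$.
- $\|G\|\le\sqrt a+\sqrt b+s$ with probability at least $1-e^{-s^2/2}$.

Reductions are described over the reals and run with polynomially many more bits than the learner reads. Each data coordinate has density at most $n^{O(1)}$, so rounding changes the learner's input with negligible probability.

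## B Proof of Theorem 1

Over even $j$, and also over odd $j$, we have $\sum\mu_j=1$ and $\sum\mu_jv_j=\bar v$. Hence $\phi_1g_0$ has vanishing moments of orders $0,1,2$. So does $\phi_1g_1$, because it is odd and $\int c\sin(\Gamma c)\phi_1(c)\,dc=\Gamma e^{-\Gamma^2/2}$. This gives the mass, mean and covariance of $f_q$.

The $c$-marginals agree because $\phi_1g_0$ is the even mixture minus the odd mixture. The bounds $|g_0|\le2/\sigma$ and $|g_1|\le2$ give $f_q\ge(1-n^{-2})\phi_1$.

**Part (a).** Define

$$\psi(t)=\sum_j(-1)^j\mu_je^{-v_jt^2/2}=2^{1-K}e^{-\sigma^2t^2/2}\big(1-e^{-\sigma^2t^2/2}\big)^K$$

and $h(t)=e^{-\Gamma^2/2}(\sinh\Gamma t-\Gamma\sinh t)$. Put $\alpha=\langle\hat u_1,u_1\rangle$ and $\beta=\langle\hat u_2,u_2\rangle$. By (2), the difference of the characteristic functions in $D$ is

$$\eta\big[\psi(t)-\psi(\beta t)e^{-(1-\beta^2)t^2/2}\big]+i\eta e^{-t^2/2}\big[h(\alpha t)-h(\beta t)\big].$$

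The nonnegative function $\psi$ is maximal at $t_*=\sqrt{2\ln(K+1)}/\sigma\in[n^{18},n^{19}]$. Also $\psi(t_*)\ge2^{1-K}/(e(K+1))\ge n^{-2}$. The real part at $t_*$ gives

$$D\ge\frac{\eta}{3n^2}\min\{1,(1-\beta^2)t_*^2\}.$$

If $D\ge\eta/(3n^2)$, then (a) follows from $\mathrm{err}\le4$. Otherwise, flip both signs so that $\beta\ge0$. The last display then gives $1-\beta\le\min\{\Gamma^{-2},D/\eta\}$.

The imaginary part at $t=\Gamma$ is $\eta[H(\alpha)-H(\beta)]$, where $H(x)=e^{-\Gamma^2/2}h(\Gamma x)$. Its derivative

$$H'(x)=\Gamma^2e^{-\Gamma^2}(\cosh\Gamma^2x-\cosh\Gamma x)$$

is nonnegative, and is at least $\Gamma^2/20$ on $[1-2\Gamma^{-2},1]$. Thus $|H(\alpha)-H(\beta)|\ge|\alpha-\beta|/40$, and

$$\mathrm{err}\le4(1-\beta)+2|\alpha-\beta|\le84D/\eta\le n^{24}D .$$

**Part (b).** For $d_{\rm C}=1$, a stripe is either a hyperplane, of probability zero, or a slab $\{0\le a_q^\top z\le1\}$, of positive probability. Only two slabs need consideration. If their probabilities agree under all real dilations, then $a_1^\top z^{(1)}$ and $a_2^\top z^{(2)}$ have the same law. Their variances give $\|a_1\|=\|a_2\|$, and (a) puts both vectors on the $c$-axis. This proves Assumption 1.

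Applying (a) to $(u_1,-u_2)$ shows that $c$ is asymmetric, and hence non-Gaussian.

**Part (c).** By symmetrization and contraction, each empirical characteristic function has expected uniform error at most $Cn^{19}\sqrt{n/N}$ on the ball of radius $n^{19}$. Since $D(w)=0$, the empirical minimizer has $\mathbb ED(\hat w)\le Cn^{19}\sqrt{n/N}$. Now apply (a). ∎

## C When Unpaired Samples Do Not Help

Let $Z$ be side information about a random target $w$. Call $(Z,w)$ *$k$-spread* if $Z$ determines a subspace $W\ni w$ of fixed dimension $\kappa\in[k,k+2]$, and there is an event $\mathcal E$ of probability at least $1-C/n$ such that:

- **(S1)** On $\mathcal E$, every $a=(a_1,a_2)\in W$ has $\min_q\|a_q\|\ge n^{-5}\|a\|$.
- **(S2)** Every $\mathbb R^{n+2}$-valued function $\bar w(Z)$ has $\Pr(\mathcal E,\ \|\bar w(Z)-w\|\le t)\le(n^5t)^k$ for all $t>0$.

**Proposition 1.** *Suppose Assumption 2 holds and $(Z,w)$ is $k$-spread. Let an efficient learner receive a function of $Z$, together with unpaired samples from model (2) with target $w$. There is a randomized estimator based on $Z$ alone whose expected error and expected squared correlations differ from the learner's by at most $C/n$.*

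The unpaired law depends on $A^{(q)}$ only through $u_q$, since $f_q$ is rotation invariant in $p$. We first show that this dependence occurs only at high frequencies, and then hide it with LWE.

### C.1 The Informative Terms Have High Frequency

Let $\rho_q=\frac{\eta}{1-2\eta}(g_1+\mathbf 1_{q=2}\,g_0)$.

**Lemma 1.** *There is a law $\pi_q$ on pairs $(\omega,\varphi)$, with $\Gamma\le\omega\le n^{19}$, such that $\rho_q(c)=\frac2\pi\mathbb E_{\pi_q}\cos(\omega c+\varphi)$ up to a uniformly negligible error.*

*Proof.* The Gaussian Fourier formula gives $g_0(c)=\int_{\mathbb R}\Psi(\omega)\cos(\omega c)\,d\omega$, where

$$\Psi(\omega)=\sum_j(-1)^j\mu_jF_\omega(v_j),\qquad F_\omega(v)=\frac{\exp\!\big(-v\omega^2/(2(1-v))\big)}{\sqrt{2\pi(1-v)}} .$$

Since $\int F_\omega(v)\,d\omega=v^{-1/2}$, we have $\int|\Psi|\le2/\sigma$. The range $|\omega|\ge n^{19}$ contributes negligibly because $|\Psi(\omega)|\le e^{-\sigma^2\omega^2/2}$.

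For $|\omega|\le\Gamma$, the function $F_\omega$ is analytic and bounded by one on the complex disc $|v|\le\Gamma^{-2}$. All $v_j$ lie within half this radius. Up to sign, $\Psi$ is $2^{1-K}$ times a $K$th difference of $F_\omega$ with step $\sigma^2$. Cauchy's estimate gives

$$|\Psi(\omega)|\le2^{1-K}\sigma^{2K}K!\,(2\Gamma^2)^K\le2(K/n^2)^K,$$

which is negligible. The second term of $g_1$ is negligible too.

What remains of $\rho_q$ is a mixture of cosines with the required frequencies and total weight at most $2\eta(1+2/\sigma)<2/\pi$. Signs are absorbed into phases. Pad the weight to $2/\pi$ using frequency $\Gamma$ and a uniform phase. ∎

### C.2 LWE with a Weak Secret

**Lemma 2 (after [15]).** *Suppose Assumption 2 holds. Let $\zeta\in\{0,\dots,n^8-1\}^\kappa$ with $\kappa\le n+2$, and suppose no function of $Z'$ equals $\zeta$ with probability above $n^{-k}$. Take $N\le n^{O(1)}$ samples*

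$$(a_i,\ b_i=\langle a_i,\zeta\rangle+e_i\bmod1),\qquad a_i\sim U([0,1)^\kappa),\quad e_i\sim U[-\tfrac14,\tfrac14],$$

*with all $a_i,e_i$ independent. Given any function of $Z'$, polynomial-size circuits distinguish these from independent uniform samples with advantage at most $C/n$.*

*Proof.* Choose a prime $M\in[Nn^{11},2Nn^{11}]$. Shifting $e_i$ by an independent amount $s$ costs at most $2\mathbb E|s|$ in TV. All shifts below together cost at most $CNn^{10}/M\le C/n$.

Write the matrix of the $a_i$ as $(T+F)/M$, with $T$ uniform over $\mathbb Z_M^{N\times\kappa}$ and $F$ uniform over $[0,1)^{N\times\kappa}$. Make the following changes in turn.

1. Remove $F\zeta/M$ from $b$ by a shift.
2. Replace $T$ by $BS+E \bmod M$, where $B\in\mathbb Z_M^{N\times\lambda}$ and $S\in\mathbb Z_M^{\lambda\times\kappa}$ are uniform and $E$ is LWE noise. This uses Assumption 2 once per column, with $(Z',\zeta)$ fixed as advice.
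3. Remove $E\zeta/M$ from $b$ by a shift. Now $\zeta$ enters the samples only through $S\zeta \bmod M$.
4. Replace $S\zeta$ by an independent uniform $s$. The maps $\zeta\mapsto S\zeta$ form a universal hash family. By the leftover hash lemma [17], $(Z',S,S\zeta)$ is within $\frac12\sqrt{M^\lambda n^{-k}}$ of $(Z',S,s)$ in TV. This is negligible.
5. Add LWE noise to $Bs$ by a shift, and replace the result by a uniform vector using Assumption 2. One more shift makes $b$ uniform on $[0,1)^N$.
6. Undo step 2. ∎

### C.3 Proof of Proposition 1

Condition on $\mathcal E$, at a cost of $C/n$. Choose an orthonormal basis matrix $V$ of $W$, as a function of $Z$, whose blocks make $V_1^\top V_1$ diagonal. Then $V_2^\top V_2=I-V_1^\top V_1$ is diagonal too. By (S1), all columns of both blocks have norm at least $n^{-5}$.

**Step 1: Extracting a secret.** Suppose the learner uses at most $N/n$ unpaired samples. Choose $t=n^{-j}$, with $j$ a constant integer, so that $Nn^{21}t\le1$. Expand

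$$V^\top w=n^{-2}\zeta_{\rm hi}+n^{-10}\zeta+t\zeta_{\rm lo}+\varrho .$$

The three $\zeta$-vectors are integral. The entries of $\zeta$, $\zeta_{\rm lo}$ and $\varrho$ lie in $[0,n^8)$, $[0,n^{-10}/t)$ and $[0,t)$, respectively. Put $Z'=(Z,\zeta_{\rm hi},\zeta_{\rm lo})$.

The pair $(\zeta_{\rm hi},\zeta_{\rm lo})$ takes at most $(4n^{-8}/t)^\kappa$ values. For each fixed value, a rule for guessing $\zeta$ from $Z'$ gives an estimator of $w$ from $Z$. That estimator is within $\sqrt\kappa\,t$ of $w$ when the value and the guess are both right. By (S2), the guessing probability given $\mathcal E$ is at most

$$2(4n^{-8}/t)^\kappa(n^5\sqrt\kappa\,t)^k\le2n^{-2k}t^{-2}\le n^{-k}.$$

Here we used $\kappa\le k+2$ and $k\to\infty$. Thus Lemma 2 applies.

**Step 2: Simulating samples.** The vector $u_q^*=V_q(n^{-2}\zeta_{\rm hi}+t\zeta_{\rm lo})$ is known from $Z'$. Given a sample $(a,b)$, perform the following trial for modality $q$.

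Draw $(\omega,\varphi)\sim\pi_q$. Then draw $x\sim\mathcal N(0,I)$ conditioned on

$$\frac{\omega n^{-10}}{2\pi}V_q^\top x\equiv a\pmod 1 .$$

Before conditioning, the left side has independent Gaussian coordinates with standard deviations at least $n$. The conditional draw therefore needs only one-dimensional discrete Gaussian samplers. By Poisson summation, each coordinate modulo one is within $e^{-n}$ of uniform. Hence $x$ has a law negligibly far from $\mathcal N(0,I)$, for every $\omega$.

Accept $x$ with probability $\frac12[1+\cos(\omega\langle x,u_q^*\rangle+2\pi b+\varphi)]$.

If $b$ is uniform, the accepted law is standard Gaussian up to negligible error. If $b=\langle a,\zeta\rangle+e$, the angle is congruent modulo $2\pi$ to

$$\omega\langle x,u_q\rangle+\varphi+2\pi e-\omega\langle x,V_q\varrho\rangle .$$

Dropping the last term costs at most $n^{20}t$ per trial in TV. The noise is symmetric, with $\mathbb E\cos(2\pi e)=2/\pi$. By Lemma 1, the accepted density is then $\phi_1(x)[1+\rho_q(\langle x,u_q\rangle)]$, up to negligible error. In both cases the acceptance probability is $1/2+o(1)$.

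To produce an unpaired sample, use up to $n$ trials with probability $1-2\eta$. Otherwise, draw from the remaining spherical terms of (2). With total TV error at most $C/n$, LWE samples produce the true unpaired data. Uniform samples produce data from (2) with $g_0,g_1$ deleted. The latter law does not depend on $w$, so running the learner on it defines an estimator based on $Z$ alone.

**Step 3: Comparing performance.** The known vector $n^{-2}V\zeta_{\rm hi}$ is within $1/n$ of $w$. It lets us evaluate $\mathrm{err}/4$, or either squared correlation, to within $C/n$. Output one with that probability, clipped to $[0,1]$. This is a polynomial-size distinguisher, so Lemma 2 bounds the difference in performance by $C/n$. ∎

## D Proof of Theorems 2 and 3

We show that the pairs cannot distinguish the strongly correlated private coordinates from shared ones.

**Lemma 3.** *In either theorem, draw all pairs from (3). The laws of $(X_1,X_2,w)$ at angles $\theta\in[0,1]$ and $0$ are within $n^C\theta$ in TV.*

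*Proof.* Take a smooth, compactly supported test function of $(X_1,X_2,w)$, bounded by one. Such functions determine TV. Averaging over $\mathbf c$ and the mixing matrices gives a smooth function $F(P_1,P_2)$ with bounded derivatives and $|F|\le1$.

In Theorem 2, $F$ is invariant under separate right rotations of $P_1$ and $P_2$. Write $P_q=[Y_q,G_q]$ with $Y_{1,2}=Y\cos\theta\pm E\sin\theta$, where $Y,E,G_1,G_2$ are independent standard Gaussian matrices. Put $S_q=\nabla_{Y_q}F$ and $T_q=\nabla_{G_q}F$. Then

$$\frac d{d\theta}\mathbb EF=\mathbb E\big[-\sin\theta\,\langle S_1+S_2,Y\rangle+\cos\theta\,\langle S_1-S_2,E\rangle\big].$$

Let $G=[G_1,G_2]$, and split $G^+E$ into blocks $\Delta_1,\Delta_2$. Then $E=G_1\Delta_1+G_2\Delta_2$, so

$$\langle S_1-S_2,E\rangle=\langle S_1+S_2,G_2\Delta_2-G_1\Delta_1\rangle+2\langle S_1,G_1\Delta_1\rangle-2\langle S_2,G_2\Delta_2\rangle .$$

The variation $(\dot Y_q,\dot G_q)=(G_q\Delta_q,-Y_q\Delta_q^\top)$ is an infinitesimal right rotation. Invariance therefore gives

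$$\langle S_1,G_1\Delta_1\rangle-\langle S_2,G_2\Delta_2\rangle=\langle T_1,Y_1\Delta_1^\top\rangle-\langle T_2,Y_2\Delta_2^\top\rangle . \tag{4}$$

Also $\nabla_YF=\cos\theta\,(S_1+S_2)$. With $\Xi=(Y,G_1,G_2)$, Gaussian integration by parts yields

$$\frac d{d\theta}\mathbb EF=\mathbb E\langle\nabla_\Xi F,U\rangle=\mathbb E\big[F\,(\langle U,\Xi\rangle-\mathrm{div}_\Xi U)\big],$$

where

$$U=\big(-Y\tan\theta+G_2\Delta_2-G_1\Delta_1,\ \ 2\cos\theta\,Y_1\Delta_1^\top,\ \ -2\cos\theta\,Y_2\Delta_2^\top\big).$$

The derivative of $G\mapsto G^+$ has norm at most $2\|G^+\|^2$. Hence $U$ and its derivatives are bounded by $1+\|G^+\|_F^2$ times a fixed polynomial in $n$ and the norms of $Y,E,G$. The matrix $G$ has at least $k\ge8$ more columns than rows, so $\mathbb E\|G^+\|_F^8\le Cn^4$.

These bounds justify the integration by parts: cut off smoothly where $\|G^+\|_F$ exceeds $R$, and let $R\to\infty$. They also give $|\frac d{d\theta}\mathbb EF|\le n^C$, as required.

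In Theorem 3, $F$ is invariant only under common rotations. Take $G=G_1-G_2$ and $\Delta_1=-\Delta_2=G^+E$. Again $E=G_1\Delta_1+G_2\Delta_2$, and (4) now follows from a common rotation. Since $m\le d_{\rm P}-2k$, this $G$ also has at least $k$ more columns than rows. The rest is unchanged. ∎

Take $C_0$ at least one more than the exponent in Lemma 3. With probability at least $1-1/n$, all pairs come from (3). Given $w$, the unpaired data are independent of the pairs. We may therefore draw the pairs from (3) with $\theta=0$, at a total cost of $C/n$.

The first $k+1$ latent coordinates of each pair now coincide. Let $J_q$ hold the first $k+1$ columns of $A^{(q)}$, and put

$$W=\{(J_1s,J_2s):s\in\mathbb R^{k+1}\},\qquad Z=(X_1,X_2,W).$$

Multiplying $J_1$, $J_2$ and $[\mathbf c,Y]$ on the right by a common orthogonal matrix preserves their joint law and fixes $Z$. Given $Z$, the target is thus uniform on the sphere of radius $\sqrt2$ in $W$.

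A ball of radius $t$ has mass at most $(Ct)^k$ under this law. The two blocks of any vector in $W$ have equal norm. So $(Z,w)$ is $k$-spread. Every estimator based on $Z$ has $\mathbb E\langle\hat u_q,u_q\rangle^2\le1/(k+1)$, and Proposition 1 proves both theorems. ∎

## E Proof of Corollary 1

Append independent shared coordinates $c_2,\dots,c_{d_{\rm C}}$ to both modalities of Theorem 2, without mixing them. Let $c_j$ be the standardized sum of independent $\mathrm{Gamma}(j,1)$ and $\mathcal N(0,1)$ variables. The skewnesses $2j/(j+1)^{3/2}$ are positive and distinct for $j\ge2$, and only $c_1$ is sub-Gaussian. Hence (I) holds. The new densities, still called $f_q$, are positive, continuous and exponentially decaying.

We obtain Assumption 1 by an arbitrarily small perturbation. Let $\mathcal B$ be the Banach space of pairs $\varepsilon=(\varepsilon_1,\varepsilon_2)$ with finite norm $\max_q\|\varepsilon_q/f_q\|_\infty$, zero $c$-marginals, and vanishing moments up to order two.

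A stripe of positive probability has the form $H_q^{-1}(\Sigma)$, where $H_q$ is a linear surjection onto $\mathbb R^{d_{\rm C}}$ and $\Sigma=\mathrm{conv}\{0,e_1,\dots,e_{d_{\rm C}}\}$. Let $\mathcal H$ be the open set of pairs of surjections with at least one nonzero private block. Put $J=\dim\mathcal H+1$, and for $s=1,\dots,J$ define

$$\Lambda_s(H,\varepsilon)=\int_{H_1^{-1}(s\Sigma)}(f_1+\varepsilon_1)-\int_{H_2^{-1}(s\Sigma)}(f_2+\varepsilon_2).$$

This map is affine in $\varepsilon$. By exponential decay, it is locally Lipschitz in $H$, uniformly for bounded $\varepsilon$. It suffices to find a small $\varepsilon$ with $\Lambda(H,\varepsilon)\ne0$ for all $H\in\mathcal H$.

For each $H$, the linear part maps $\mathcal B$ onto $\mathbb R^J$. To see this, choose $q$ and a private direction $e$ with $H_qe\ne0$. Third differences along $e$ of bounded, compactly supported functions are admissible choices of $\varepsilon_q$. Suppose $\chi=\sum_sa_s\mathbf 1_{H_q^{-1}(s\Sigma)}$ annihilates all of them. Then, for almost every $z$, the sequence $j\mapsto\chi(z+je)$ is quadratic and finitely supported, hence zero. The sets are strictly nested, so all $a_s$ vanish.

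Cover $\mathcal H$ by countably many compact balls $\mathcal U$, on each of which the linear part is invertible on a fixed $J$-dimensional subspace $\mathcal V\subset\mathcal B$. The set of $\varepsilon$ for which $\Lambda$ vanishes somewhere on $\mathcal U$ is closed. It meets every translate of $\mathcal V$ in a Lipschitz image of $\mathcal U$. That image is null because $\dim\mathcal U<J$, so the set is nowhere dense. Baire's theorem gives a suitable $\varepsilon$ of norm below $2^{-n}$.

To couple the perturbed densities, use the old coupling with probability $1-2^{-n}$. Otherwise couple the remainders independently given $c$. Polynomially many samples change negligibly in TV.

For (a), apply Theorem 1(c) to the original coordinates and copy the appended ones.

For (b), the row space of $\hat Q^{(q)}$ contains an efficiently computable unit vector $\hat u_q$ that vanishes on the $d_{\rm C}-1$ appended coordinates. Its feature has covariance $(\langle\hat u_q,u_q\rangle,0,\dots,0)$ with $c$. The smallest canonical correlation is therefore at most $|\langle\hat u_q,u_q\rangle|$. The appended coordinates can be simulated, so Theorem 2 applies. ∎

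## F Proof of Theorem 4

Each $f_q$, and their common marginal, is within $n^{-2}$ of standard Gaussian in TV. Their conditionally independent coupling is thus within $3n^{-2}$ of standard Gaussian. At a cost of $C/n$, we take $\mathbf c,P_1,P_2$ to be independent standard Gaussians.

Put $X=[X_1,-X_2]$, $W=\ker X$ and $P=[P_1,-P_2]$. Almost surely $P$ has full row rank and $\dim W=k+2$. Define

$$\nu=P^+\mathbf c,\qquad s=\max\{\langle\mathbf c,X_1r_1\rangle:\ r\in W\cap w^\perp,\ \|r\|=1\}.$$

Both $\|\nu\|$ and $s$ are functions of $(X,w)$. We claim that

$$\mathbb E\|\nu\|^2=\frac m{k-1},\qquad \mathbb Es^2\le\frac{m(k+1)}4 . \tag{5}$$

The first identity follows from Appendix A. For the second, work in latent coordinates and rotate $\mathbb R^m$ so that $\mathbf c=\|\mathbf c\|e_1$. Let $y$ be the private part of $r\in W\cap w^\perp$. The two shared coordinates of $r$ sum to zero, and $X_1r_1=X_2r_2$. Hence

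$$\langle\mathbf c,X_1r_1\rangle=\tfrac12\|\mathbf c\|\,e_1^\top[P_1,P_2]\,y .$$

The vector $y$ lies in the kernel of the last $m-1$ rows of $P$. This kernel has dimension $k+1$ and is independent of the first row, which proves (5).

### F.1 The Posterior Is Spread

Given $w$, the density of $X$ on $\{Xw=0\}$ is a constant times $\exp(-\frac12\|X\|_F^2+\frac12\|X_1u_1\|^2)$. The map $X\mapsto Xw$ has constant normal Jacobian because $\|w\|^2=2$. By the coarea formula, the posterior $\Pi_X$ on points $w'=(u_1',u_2')\in W$ is proportional to

$$e^{\|X_1u_1'\|^2/2}\,\delta(\|u_1'\|^2-1)\,\delta(\|u_2'\|^2-1)\,dw' . \tag{6}$$

The constraints are regular wherever the corresponding $P$ has full row rank, which holds almost surely.

For $L\ge1$, put $R=L\sqrt{n/k}$ and $t_0=1/(100R)$. Let $\mathcal E_L$ be the event that $P$ has full row rank and

$$\|\nu\|\le R,\qquad s\le L\sqrt{nk},\qquad \|X_1\|\le L\sqrt n .$$

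By (5) and Markov's inequality, $\Pr(\mathcal E_L)\ge1-C/L^2$. Fix $(X,w)$ in this event.

In latent coordinates, every point of $W$ has blocks $(\alpha_q,y_q)$ with

$$y=h-\beta\nu,\qquad \beta=\alpha_1-\alpha_2,\qquad h\in\ker P\cong\mathbb R^k .$$

Here $h\perp\nu$, and $(\alpha_1,\alpha_2,h)$ are linear coordinates on $W$. For positive $\alpha_q$, the unit-norm constraints reduce to

$$\beta=\sqrt{1-\|y_1\|^2}-\sqrt{1-\|y_2\|^2}.$$

Suppose $\|h\|\le t_0$ and $|\beta|\le t_0/R$. Then $\|y\|\le2t_0$. The right side has magnitude at most $\|y\|^2\le t_0/R$, and its derivative in $\beta$ has magnitude at most $1/25$. By contraction there is a unique solution $w'(h)$, and it satisfies $|\beta|\le2\|h\|^2$ and $\|w'(h)-w\|\le2\|h\|$.

Conversely, any feasible point within $t\le t_0$ of $w$ has $\|h\|\le t$ and $|\beta|\le t^2$. It therefore lies on this graph.

On the graph, the density of $h$ under (6) is proportional to $e^{\|X_1u_1'\|^2/2}$ divided by the Jacobian determinant of the two constraints in $(\alpha_1,\alpha_2)$. The Jacobian matrix is entrywise within $0.05$ of $2I$, so its determinant lies in $[3,5]$.

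Write $w'=aw+r$ with $r\perp w$. Then $a^2=1-\|r\|^2/2$ and $\|r\|\le2t_0$, so

$$\big|\|X_1u_1'\|^2-\|\mathbf c\|^2\big|\le2s\|r\|+\|X_1\|^2\|r\|^2\le k/20 .$$

The density of $h$ thus varies by a factor of at most $\frac53e^{k/20}\le2^k$ on $\{\|h\|\le t_0\}$. Comparing volumes gives

$$\Pi_X\{\|w'-w\|\le t\}\le(2t/t_0)^k .$$

This bound is trivial for $t>t_0$.

Now take any estimator $\bar w(X)$. If its ball of radius $t$ contains some $w$ with $(X,w)\in\mathcal E_L$, it lies inside the ball of radius $2t$ about that $w$. Therefore

$$\Pr(\mathcal E_L,\ \|\bar w(X)-w\|\le t)\le\big(400Lt\sqrt{n/k}\big)^k. \tag{7}$$

### F.2 The Lower Bounds

Taking $L=\sqrt n$ in (7) gives (S2) for $Z=X$. Each $X_q$ is standard Gaussian with $m\ge n_q+1$ rows. By Appendix A, all its singular values lie in $[n^{-3},n]$ with probability at least $1-C/n$. The equation $X_1a_1=X_2a_2$ then gives (S1). Proposition 1 proves (a).

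Next take $L$ to be a large constant and $t=\sqrt{k/n}/(800L)$. Apply (7) to an estimator and to its negative. Its error exceeds $t^2$ with probability at least $1-C/L^2-2^{1-k}\ge1/2$. Hence $R^\star\ge k/(Cn)$. Since $k\to\infty$, part (b) follows from (a).

### F.3 The Upper Bound

Assume $k\le n/100$, since otherwise (c) is trivial. Compute the top eigenvector of the quadratic form $a\mapsto\|X_1a_1\|^2$ on $W$, and normalize its two blocks.

To bound the second eigenvalue, restrict the form to the hyperplane $\langle a_2,u_2\rangle=0$ of $W$. This hyperplane is isometric to $\ker G$, where $G=[X_1,-P_2]$ is an $m\times(n+1)$ standard Gaussian matrix. On $\ker G$, the form equals $\frac14\|G(a_1,-a_2)\|^2$.

Given $\ker G$, rotation invariance makes $G^\top G$ on $(\ker G)^\perp$ a Wishart matrix with $n+1$ degrees of freedom. The vectors $(a_1,-a_2)$ project into a fixed subspace of $(\ker G)^\perp$ of dimension at most $k+1$. Hence, with probability $1-e^{-\Omega(n)}$, the second eigenvalue is at most

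$$\tfrac14\big(\sqrt{n+1}+\sqrt{k+1}+0.05\sqrt n\big)^2\le0.35n .$$

With probability $1-e^{-\Omega(n)}$, the Rayleigh quotient at $w$ is $\|\mathbf c\|^2/2\ge0.45n$. The residual of $w$ as an approximate eigenvector has norm $s$. Expanding in an eigenbasis shows that $w$ is within $10s/n$ of the top eigenline. Normalizing the blocks at most doubles this distance. By (5), the expected error is at most

$$400\,\mathbb Es^2/n^2+C/n\le Ck/n .$$

This proves (c). ∎
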